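# The coarsest lossless abstraction of imperfect information games with exogenous signals

Claude

*Autonomous unpublished manuscript*

Lossless abstraction shrinks a game by hiding distinctions among signals that do not matter to the players. We determine how far this can go in finite games with observable actions whose signals do not depend on the actions. This class contains the games with ordered signals of Gilpin and Sandholm. Fix the signal process and an outcome through which the signals affect payoffs. Call an information filter *lossless* if, for every action tree and all such payoffs, each Nash equilibrium of the filtered game is one of the original game. We give a necessary and sufficient condition for losslessness, for any number of players and rounds and for filters that may forget. There is a unique coarsest lossless filter, and a unique coarsest one among those that keep recall. The former can be exponentially smaller than the latter. For fixed numbers of players and rounds, a randomized algorithm finds either with $O(N\log^2N)$ arithmetic operations, where $N$ is the number of leaves of the signal tree; the bound for *GameShrink* is quadratic. For filters that keep recall, the condition remains exact when moves can be concealed. We also give a four-card counterexample to the main theorem of Gilpin and Sandholm as printed.

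Additional Key Words and Phrases: Automated abstraction, imperfect recall, information filters, partition refinement, sequential games of imperfect information

## 1. INTRODUCTION

The cost of finding a Nash equilibrium grows with the number of situations that the players can tell apart. In games such as poker that number is enormous, so one first merges situations and then solves the smaller game. The merging is lossless if the resulting strategies form an equilibrium of the original game.

Gilpin and Sandholm [2007] automated this step for *games with ordered signals*. Their main result (Theorem 3.4 there) asserts that merging two isomorphic subtrees of the signal tree preserves equilibria. Their algorithm, *GameShrink*, performs such merges in time roughly quadratic in the size of that tree. Later work treated broader classes of games and abstractions that forget [Lanctot et al. 2012; Kroer and Sandholm 2014; 2016; Tang et al. 2024].

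All of these results give sufficient conditions. They do not say whether a merge that they reject is really unsafe, or whether a best abstraction exists.

### 1.1 Our approach

We separate the signal process, which we call the *deal*, from the actions and payoffs, and we ask which filters are safe for every game on a given deal (Section 2). We do not look for isomorphisms. Instead we compute what each player must know when her opponents use a filter $F$. This is another filter, $R(F)$, and we call $F$ *closed* if it supplies at least that information. Our main result is the following (Section 3).

**Theorem 3.2 (abridged).** *Fix a finite deal. A filter, with or without recall, preserves Nash equilibria in all games with observable actions on that deal if and only if it is closed. There is a unique coarsest such filter $F^*$, and a unique coarsest one $F^\circ$ among those that keep recall.*

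For poker-like deals, the condition is necessary even if only games with ordered signals are considered. The theorem therefore gives the exact form of the result of Gilpin and Sandholm, and no method that is sound for all games on the deal can merge more. Section 3.1 shows that their isomorphism test admits an unsafe merge, and that $F^*$ can be exponentially smaller than any lossless filter of the kind they consider.

For filters that keep recall, Section 3.2 removes the assumption that actions are observable. It also constructs one zero-sum game with concealed moves in which such a filter retains an equilibrium only if it refines $F^\circ$. Section 4 computes $F^*$ and $F^\circ$ by a randomized algorithm whose cost is nearly linear in the size of the signal tree.

## 2. GAMES ON A DEAL

There are $n\ge2$ players and $r\ge 1$ rounds. We identify a function on a finite set with the partition that it induces. We say that $f$ *determines* $g$ if $g$ is a function of $f$.

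*Definition 2.1.* A *deal* $D$ consists of:

1. a set $\Omega$ of $N$ *draws*, with probabilities $p(\omega)>0$;
2. a function $\theta$ on $\Omega$, the *outcome*;
3. for each player $i$ and round $t$, a function $x_i^t$ on $\Omega$, her *view*, such that $x_i^{t+1}$ determines $x_i^t$.

*Definition 2.2.* A *game on $D$* is a finite rooted tree of actions. Each internal node $h$ has a mover and a round $t(h)$, and rounds do not decrease along paths. Each leaf $z$ has payoffs $u_i(z,\theta)$. Nature selects $\omega$ according to $p$. The mover at $h$ observes $h$ and her view in round $t(h)$.

### 2.1 Games with ordered signals

Every game with ordered signals is a game on a deal. The draws are the leaves of its signal tree, and a view lists the public and private signals received so far. For $\theta$ one can take the list of payoffs at all terminal action sequences. Such games have two further properties: the action tree is a succession of stage games, and each player's payoff is either independent of the signals or increasing in her own hand.

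A *showdown deal* is one in which signals are dealt from a deck as in that model, final hands are totally preordered, and $\theta$ is the ranking of the players by their final hands.

### 2.2 Information filters

*Definition 2.3.* A *filter* is a family $F=(F_i^t)$ in which $F_i^t$ is a function of $x_i^t$. The cells of $F_i^t$ are *buckets*. A filter $F$ *refines* $G$ if each $F_i^t$ determines $G_i^t$. It *keeps recall* if each $F_i^{t+1}$ determines $F_i^t$.

The filters of Gilpin and Sandholm keep recall and are common to all players. We require neither property.

### 2.3 Strategies and Nash equilibrium

An *$F$-strategy* for player $i$ is a behavior strategy whose mixed action at $h$ depends only on $h$ and $F_i^{t(h)}$. The filtered game $\Gamma_F$ is $\Gamma$ with all players restricted to $F$-strategies. A profile is an *$\epsilon$-equilibrium* if no permitted deviation gains more than $\epsilon$. Nash equilibrium is the case $\epsilon=0$.

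*Definition 2.4.* A filter $F$ is *lossless* if, for every game $\Gamma$ on $D$, every Nash equilibrium of $\Gamma_F$ is a Nash equilibrium of $\Gamma$.

## 3. EQUILIBRIUM-PRESERVING FILTERS

An opponent's past bucket matters to a player only because it influenced actions that she has seen. Each such action multiplies the probability of the bucket by some number. The following definition allows for all such numbers at once.

*Definition 3.1.* Let $F$ be a filter and put $Y_i^t=(F_j^t)_{j\ne i}$. A *weighting* $w$ assigns a positive number to every bucket of every player and round. Let $\Pr^w_{i,t}$ be the distribution on $\Omega$ proportional to $p\,W_i^t$, where

$$W_i^t(\omega)=\prod_{j\ne i}\ \prod_{s<t}w\big(F_j^s(\omega)\big).$$

The filter $R(F)=(R_i^t)$ is defined backward from $R_i^{r+1}=\theta$. Two round-$t$ views of player $i$ lie in the same cell of $R_i^t$ if and only if, for every weighting $w$, they give the same conditional law to

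$$(Y_i^t,\ R_i^{t+1})$$

under $\Pr^w_{i,t}$. We say that $F$ is *closed* if it refines $R(F)$.

THEOREM 3.2. *Let $D$ be a deal.*

1. *A filter is lossless if and only if it is closed. If $D$ is a showdown deal, a filter that is not closed already fails in some game with ordered signals on $D$.*
2. *Let $F$ be closed and let $\Gamma$ be a game on $D$. For every $\epsilon\ge0$, each $\epsilon$-equilibrium of $\Gamma_F$ is an $\epsilon$-equilibrium of $\Gamma$. Moreover, $\Gamma$ has a sequential equilibrium in $F$-strategies.*
3. *There is a lossless filter $F^*$ that every lossless filter refines. There is a lossless filter $F^\circ$ that keeps recall and that every lossless filter that keeps recall refines.*

PROOF. We use three claims.

CLAIM 3.3. *Part 2 holds. In particular, closed filters are lossless.*

PROOF OF CLAIM 3.3. Insert *transition nodes*, each with one child, so that play starts in round 1 and the round rises by one after each transition node and nowhere else. Place all leaves in round $r+1$, where the view is $\omega$ itself.

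Fix a player $i$ and fully mixed $F$-strategies $\sigma_{-i}$ for the others. Fix a small $\eta\ge0$, and allow $i$ only mixed actions that give every action probability at least $\eta$.

STEP 1. Let $h$ be a node of round $t\le r$, and let $\pi(h\mid\omega)$ be the product of the opponents' action probabilities on the path to $h$. Given $h$ and a view $x$, player $i$'s belief is proportional to $p(\omega)\pi(h\mid\omega)$ on $x$. Her own action probabilities cancel, because they are constant on $x$. Grouping the factors by player and round gives

$$\pi(h\mid\omega)=W_i^t(\omega)\,\psi\big(Y_i^t(\omega)\big)$$

for some weighting $w$ and some positive function $\psi$. Her belief about $(Y_i^t,R_i^{t+1})$ is thus the law in Definition 3.1, multiplied by $\psi$ and normalized. It depends on $x$ only through $R_i^t(x)$.

STEP 2. Let $V_i(h,x)$ be her best continuation payoff. We show by induction from the leaves that it depends on $x$ only through $R_i^{t(h)}(x)$.

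- At a leaf, it is $u_i(h,\theta)$, and $\theta=R_i^{r+1}$.
- At a transition node of round $t$, it is the expectation of a function of $R_i^{t+1}$. Step 1 applies.
- At an opponent's node, it is $\sum_a\Pr(a\mid h,x)V_i(ha,x)$. The probability of $a$ is the expectation of a function of $Y_i^t$, so Step 1 applies again.
- At her own node, it is the maximum of $\sum_a\alpha(a)V_i(ha,x)$ over the allowed mixed actions $\alpha$.

Choosing a maximizer at each of her nodes gives a best response. Since $F_i^t$ determines $R_i^t$, the choices can be made to form an $F$-strategy.

STEP 3. Take $\eta=0$. Against fully mixed $F$-strategies, her best payoff over $F$-strategies equals her best payoff over all strategies. Both quantities are continuous in $\sigma_{-i}$, so they agree for all $F$-strategies $\sigma_{-i}$. This proves the statement about $\epsilon$-equilibria.

STEP 4. Take $\eta>0$, and consider the profiles of $F$-strategies in which all action probabilities are at least $\eta$. Map each such profile to the set of those that choose maximizers, as in Step 2, at every node and bucket. The values $V_i$ are continuous in the profile, so this correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

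The fixed point is an equilibrium of $\Gamma$ perturbed by the lower bound $\eta$. A limit point as $\eta\to0$ consists of $F$-strategies. It is a perfect equilibrium of $\Gamma$ [Selten 1975], and hence a sequential equilibrium [Kreps and Wilson 1982]. □

For the converse we use the quadratic score. For a probability vector $q$ and a value $y$, let

$$S(q;y)=2q(y)-\|q\|_2^2\in[-1,1].$$

If $y$ has law $q^*$, then

$$\mathbb E\,S(q^*;y)-\mathbb E\,S(q;y)=\|q-q^*\|_2^2. \tag{1}$$

CLAIM 3.4. *A filter that is not closed is not lossless. On a showdown deal, it fails in a game with ordered signals.*

PROOF OF CLAIM 3.4. Suppose that $F_i^{t_0}$ does not determine $R_i^{t_0}$. We build a game in which player $i$ must report $R_i^{t_0}$.

Her report has to be scored against her opponents' buckets. The opponents cannot announce these at the end, since they may have forgotten them. Announcing them at once could erase the distinctions that later reports must capture. We therefore use noisy announcements.

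STEP 1. In each round $s$, each opponent $j$ sends a message $m$ from the set of buckets of $F_j^s$. When her bucket is $b$, she sends $m$ with probability $K_j^s(m\mid b)>0$, regardless of earlier actions. Call these $F$-strategies $\sigma_{-i}$. Let $m^s$ be the vector of round-$s$ messages. A message history $m^{<t}$ defines weights $w(b)=K_j^s(m_j^s\mid b)$ for the opponents' buckets in rounds $s<t$.

We choose the matrices so that:

(a) every $K_j^s$ is invertible;

(b) for every $t$ and $m^{<t}$, distinct cells of $R_i^t$ give distinct laws to $(Y_i^t,R_i^{t+1})$ under these weights.

To see that this is possible, fix $t$, $m^{<t}$ and two distinct cells. By Definition 3.1, some weighting makes their conditional probabilities of some value differ. Clearing denominators gives a polynomial in the weights that is nonzero at this weighting.

Scaling all weights of one player and round changes no conditional probability. We may therefore assume that these weights lie in $(0,1)$, or equal $1$ if there is only one bucket. They then occur as $K_j^s(m_j^s\mid\cdot)$ for some positive stochastic matrix. So the polynomial does not vanish identically on the set of families of positive stochastic matrices. Neither do the determinants in (a). That set is relatively open in an affine space, so these finitely many polynomials are all nonzero at some point of it.

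For a cell $c$ of $R_i^t$, let $q^t(c,m^{<t})$ be the conditional law of $(m^t,R_i^{t+1})$ given $m^{<t}$ and any view in $c$. It is the image of the law in (b) under the linear map that applies $\bigotimes_{j\ne i}K_j^t$ to the coordinate $Y_i^t$. By (a) this map is invertible, so distinct cells give distinct laws. Let $\gamma\in(0,1]$ be a lower bound on their squared distances, for all $t$ and $m^{<t}$.

STEP 2. In each round $t\ge t_0$, before that round's messages, player $i$ names a cell $c^t$ of $R_i^t$. She has no other moves. Put $c^{r+1}=\theta$. The opponents always receive $0$, and player $i$ receives

$$\sum_{t=t_0}^{r}(3/\gamma)^t\,S\big(q^t(c^t,m^{<t});\ (m^t,c^{t+1})\big). \tag{2}$$

STEP 3. Every best response to $\sigma_{-i}$ names the true cells with probability one. Suppose otherwise. Let $t$ be the last round in which a false report has positive probability, say $\beta$. Change the strategy so that it is truthful from round $t$ on. The messages ignore the reports, so only $c^t$ changes, and only on an event of probability $\beta$.

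Only terms $t$ and $t-1$ of (2) involve $c^t$. Given all that $i$ knows when she names $c^t$, the pair $(m^t,c^{t+1})$ has law $q^t(R_i^t,m^{<t})$. By (1), term $t$ gains at least

$$(3/\gamma)^t\gamma\beta=3(3/\gamma)^{t-1}\beta.$$

Term $t-1$, if present, loses at most $2(3/\gamma)^{t-1}\beta$. The change is therefore a strict improvement.

STEP 4. Some two views share a bucket of $F_i^{t_0}$ but lie in different cells of $R_i^{t_0}$. Every history before $i$'s first report has positive probability under both. Hence no $F$-strategy is truthful with probability one.

Let $\sigma_i$ be best against $\sigma_{-i}$ among $F$-strategies; it exists by compactness. The opponents are indifferent, so $(\sigma_i,\sigma_{-i})$ is a Nash equilibrium of $\Gamma_F$. By Step 3 it is not one of $\Gamma$.

Finally, let $D$ be a showdown deal. The action tree above is already a succession of stage games. Let $\rho_i(\theta)$ be the number of players whom $i$ beats minus the number who beat her. Improving her hand, with the other hands fixed, either leaves $\theta$ unchanged or raises $\rho_i$ by at least one. Adding a large multiple of $\rho_i(\theta)$ to (2) thus makes her payoff increasing in her hand. It changes no best response, because actions do not affect $\theta$. □

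CLAIM 3.5. *If $F$ refines $G$, then $R(F)$ refines $R(G)$.*

PROOF OF CLAIM 3.5. Use backward induction on $t$. A weighting for $G$ gives a weighting for $F$ with the same $W_i^t$. The pair $(Y_i^t,R_i^{t+1})$ for $F$ determines the corresponding pair for $G$. So two views that agree on all the laws for $F$ agree on all the laws for $G$. □

Part 1 follows from Claims 3.3 and 3.4. For part 3, let $G_0$ have one bucket per player and round, and put $G_{k+1}=R(G_k)$. By Claim 3.5 each term refines the previous one, so the sequence reaches a filter $F^*=R(F^*)$, which is closed. If a closed filter $F$ refines $G_k$, then it refines $R(F)$, which refines $G_{k+1}$. By induction, $F$ refines $F^*$.

For $F^\circ$, repeat the argument with the operator $\bar R(F)_i^t=(R_i^1,\dots,R_i^t)$. This operator is monotone and its values keep recall. A filter that keeps recall is closed exactly when it refines $\bar R(F)$. The iteration therefore ends at the required filter $F^\circ=\bar R(F^\circ)$. □

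The following variant of closedness is easier to check.

*Definition 3.6.* Put $F_i^{r+1}=\theta$. A filter $F$ is *stable* if, for all $i$, $t$ and $w$, the conditional law of $(Y_i^t,F_i^{t+1})$ under $\Pr^w_{i,t}$ given $x_i^t$ depends only on $F_i^t$.

LEMMA 3.7. *Stable filters are closed. Both $F^*$ and $F^\circ$ are stable.*

PROOF. Let $F$ be stable, and suppose that $F_i^{t+1}$ determines $R_i^{t+1}$. Views in one bucket of $F_i^t$ then agree on the laws of $(Y_i^t,R_i^{t+1})$, so $F_i^t$ determines $R_i^t$. Backward induction shows that $F$ is closed.

The filter $F^*$ is stable because it equals $R(F^*)$. For $F=F^\circ$, the bucket $F_i^t$ determines $R_i^t$, and $F_i^{t+1}=(F_i^t,R_i^{t+1})$ for $t<r$. This gives stability. □

For instance, suppose that a group of permutations of $\Omega$ preserves $p$ and $\theta$ and permutes the views of each player in each round. Its orbits form a stable filter that keeps recall. So the usual reduction by suit symmetry is lossless and refines $F^\circ$.

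### 3.1 Examples

*Isomorphic subtrees are not enough.* Take the deck K♠, K♥, J♠, J♥. Each of two players receives a private card in round 1, and one public card is dealt in round 2. From best to worst, the hands are two kings, a suited king and jack, two jacks, and an unsuited king and jack.

Let $\rho=1$ if player 1 wins the showdown and $\rho=-1$ if she loses; there are no ties. Given the private cards, the expectation of $\rho$ is $1$ when she holds a king against the jack of the other suit. It is $-1$ in the reverse situation, and $0$ otherwise.

In round 1, player 2 says "spades" or "hearts". Player 1 then declines, with payoff $0$, or bets and receives $\rho-\frac12$ from player 2. This is a zero-sum game with ordered signals. Exchanging the suits is an ordered game isomorphism between the subtrees of K♠ and K♥. The transformation of Gilpin and Sandholm may therefore merge the kings in round 1 and leave the jacks apart.

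Let player 2 name her suit when she holds a jack and toss a fair coin when she holds a king. After either message, the expectation of $\rho$ is $\frac13$ for the merged kings and at most $0$ for a jack. Together with always declining, this is a Nash equilibrium of the filtered game. In the original game, player 1 holding K♠ and hearing "hearts" expects $\rho$ to be $\frac23$, and she gains by betting.

Hence Theorem 3.4 of Gilpin and Sandholm [2007] fails as printed. Its bijection may exchange signals that the opponent still distinguishes. The example does not affect filters that merge whole orbits, and we make no claim about their solution of Rhode Island Hold'em.

*The weights are needed.* In round 1, players 1 and 2 privately see independent fair bits $d$ and $e$, respectively, and $\theta=d\oplus e$. In round 2, player 2 learns $\theta$. Let her buckets be $F_2^1=e$ and $F_2^2=\theta$. With unit weights, both values of $d$ give the same law to $(F_2^2,\theta)$, which suggests that player 1 may forget $d$. Unequal weights on $e$ separate the two values. Indeed, player 2's first action may disclose $e$, and then $d$ reveals $\theta$.

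*Forgetting can save an exponential factor.* A fair coin is tossed publicly at the start of each round, and $\theta$ is the total number of heads. In each round $t<r$, each player also receives a private forecast of the next coin. Forecasts are correct with probability $\frac34$, independently.

Consider the filter that retains the number $H_t$ of heads so far and the current forecast. Given a player's view, her opponents' past forecasts are independent of all current forecasts and all future signals. The weights therefore have no effect, and the filter is stable. It gives each player $r+1$ buckets in the last round.

On the other hand, backward induction with unit weights shows that $R_i^t$ always determines $\mathbb E[\theta\mid x_i^t]$. Here this expectation determines $H_t$. A lossless filter that keeps recall must thus determine $H_1,\dots,H_r$ in the last round, which takes at least $2^r$ buckets.

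### 3.2 Generalizing to concealed moves

A *game with concealed moves* on $D$ is as in Definition 2.2, except that the action tree has information sets. Each of them lies within one round, and the tree has perfect recall. The mover observes only her information set and her view.

THEOREM 3.8. *Let $D$ be a deal.*

1. *A filter $F$ that keeps recall is closed if and only if, for every game $\Gamma$ with concealed moves on $D$, every Nash equilibrium of $\Gamma_F$ is one of $\Gamma$.*
2. *There is a zero-sum game with concealed moves on $D$ such that, for every filter $F$ that keeps recall, the game has a Nash equilibrium in $F$-strategies if and only if $F$ refines $F^\circ$.*

PROOF. For part 1, necessity of closedness follows from Claim 3.4. Now let $F$ be closed, fix $F$-strategies for the opponents of $i$, and put $Z=(\theta,Y_i^r)$.

The law of $(Z,R_i^{t+1},\dots,R_i^r)$ given $x_i^t$ depends only on $R_i^t$. For $t=r$ this is Definition 3.1 with unit weights. For smaller $t$ it follows by induction, on conditioning on $x_i^{t+1}$.

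Since $F$ keeps recall, $Z$ determines all the opponents' buckets. Hence $u_i(z,\theta)$ times the product of their action probabilities on the path to $z$ is a function $g_z(Z)$. A best response is obtained by choosing a maximizer, at each information set $I$ of $i$ and each view $x$, in

$$v(I,x)=\max_a\ \mathbb E\Big[\sum_z g_z(Z)+\sum_J v\big(J,x_i^{t(J)}\big)\ \Big|\ x\Big].$$

The sums run over the leaves $z$ and her information sets $J$ for which her last preceding move is $a$ at $I$. By induction from the leaves, each expectation depends on $x$ only through $R_i^{t(I)}(x)$. So some best response is an $F$-strategy, which proves part 1.

For part 2, note first that every game filtered by $F^\circ$ has perfect recall, and so has an equilibrium in behavior strategies [Nash 1950; Kuhn 1953]. By part 1 this is an equilibrium of the original game. It consists of $F$-strategies whenever $F$ refines $F^\circ$. It remains to construct a game that gives the converse.

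STEP 1. List the $nr$ pairs of a player and a round cyclically as $(i_k,t_k)$, for $k=1,2,\dots$. Let $\varphi_k$ be the conditional law of $(\theta,\varphi_1,\dots,\varphi_{k-1})$ given $x_{i_k}^{t_k}$. This is a function on $\Omega$, and $\varphi_{k+nr}$ determines $\varphi_k$. Hence some cycle, ending at an index $k_0$, induces the same partitions as the next cycle. These partitions form a filter $G$.

The law of $\theta$ and all buckets of $G$, given $x_i^t$, then depends only on $G_i^t$. It follows that $G$ is stable. It also keeps recall, because the conditional law of $G_i^{t-1}$ is a point mass. By Lemma 3.7 and Theorem 3.2, $G$ refines $F^\circ$.

STEP 2. For each $k\le k_0$, player $i_k$ names a value $a_k$ of $\varphi_k$ in round $t_k$, unseen by the others. Each other player pays her

$$\lambda^k\,S\big(a_k;(\theta,a_1,\dots,a_{k-1})\big).$$

Here $\lambda=\gamma/4$, and $\gamma\in(0,1]$ is a lower bound on the squared distance between distinct values of any one $\varphi_k$, $k\le k_0$. The game is zero-sum.

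STEP 3. In every Nash equilibrium, all answers are true with probability one. Otherwise, let $k$ be the least index at which a false answer has positive probability $\beta$. Let player $i_k$ simulate her strategy privately and submit the same answers, except that she replaces $a_k$ by $\varphi_k$. This deviation is available by Kuhn's theorem, and it changes no other answer. Scores with smaller index are unaffected. By (1), she gains at least

$$(n-1)\lambda^k\beta\Big(\gamma-\frac{2\lambda}{1-\lambda}\Big)>0,$$

a contradiction.

If $F$ keeps recall, the law of the answers of an $F$-strategy in round $t$ depends on $\omega$ only through $F_i^t$. If those answers are true with probability one, $F_i^t$ determines $G_i^t$. So $F$ refines $G$, and hence $F^\circ$. □

## 4. FILTERSPLIT: A NEARLY LINEAR ALGORITHM FOR THE COARSEST FILTERS

The input is a table that lists, for each draw, its outcome, its views and an $\ell$-bit integer proportional to its probability. The action tree is not needed.

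Stability refers to infinitely many weightings, but one random weighting can stand in for all of them. Give each bucket and each outcome a positive value $y(\cdot)$. The *signature* of a round-$t$ view $x$ of player $i$ is

$$\operatorname{sig}(x)=\frac{\sum_{\omega\in x}p(\omega)W(\omega)M(\omega)}{\sum_{\omega\in x}p(\omega)W(\omega)},$$

where

$$W=\prod_{j\ne i}\prod_{s<t}y(F_j^s),\qquad M=y(F_i^{t+1})\prod_{j\ne i}y(F_j^t).$$

In *recall mode*, $M$ has the further factor $y(F_i^{t-1})$ when $t>1$. A *group* is a maximal set of views in one bucket with equal signatures. A random value is an independent uniform element of $\{1,\dots,B\}$, with $B$ chosen below.

ALGORITHM 1. *FilterSplit*$(D)$

1. Let $F$ have one bucket per player and round. Give every bucket and outcome a random value.
2. While some bucket contains at least two groups:
   - (a) Take two of its groups, and move the one with fewer draws to a new bucket.
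   - (b) Give the new bucket a fresh random value, and update the signatures.
3. Output $F$.

THEOREM 4.1. *Let $0<\delta<1$. With probability at least $1-\delta$, FilterSplit outputs $F^*$, or $F^\circ$ in recall mode. It performs $O(n^2r^2N\log^2N)$ arithmetic operations and comparisons on numbers of $O(\ell+nr\log(nrN/\delta))$ bits. Both filters can also be computed deterministically in polynomial time.*

PROOF. STEP 1. First consider the *symbolic run*, in which all values are indeterminates. The variables in $W$ are distinct from those in $M$. For fixed positive values of the former, $\operatorname{sig}(x)$ is the generating polynomial of the conditional law of $(Y_i^t,F_i^{t+1})$. So two signatures are equal as rational functions exactly when these laws agree for every weighting. In recall mode, the two views must also share their previous bucket.

Let $G$ be the target filter, $F^*$ or $F^\circ$. We claim that $G$ refines $F$ throughout. This holds initially. While it holds, two views in one bucket of $G$ have equal signatures, because $G$ is stable and, in recall mode, keeps recall. Every group is therefore a union of buckets of $G$, and step 2(a) preserves the claim.

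At termination $F$ is stable, and in recall mode it keeps recall. By Lemma 3.7 and Theorem 3.2, $F$ refines $G$. Hence $F=G$.

STEP 2. Store the numerator and denominator of each signature, together with their individual terms. For each bucket, keep its groups and their sizes in a list in order of creation. Use a balanced search tree only to find a group from its signature. Keep the buckets with several groups in a queue.

A moved group has at most half the draws of its bucket. So each draw is moved at most $\log_2N$ times for each of the $nr$ pairs of a player and a round. Moving one draw changes one factor in each of $O(nr)$ stored terms. Each such change costs $O(1)$ arithmetic operations and $O(\log N)$ comparisons to regroup the affected view. This gives the stated bound, which also covers initialization.

STEP 3. The control flow depends on signatures only through their equalities. The symbolic run is deterministic, and it computes at most $L=O(n^2r^2N\log N)$ signatures. If two of them differ, cross-multiplication gives a nonzero polynomial of degree at most $2nr$. Such a polynomial vanishes at the random values with probability at most $2nr/B$ [Schwartz 1980].

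Take $B=\lceil nrL^2/\delta\rceil$. By the union bound, with probability at least $1-\delta$ no two different signatures of the symbolic run receive the same value. The numerical run then coincides with the symbolic run. Each numerator and denominator is a sum of at most $N$ terms of degree $O(nr)$, which gives the bound on bit lengths.

Finally, the symbolic run itself takes polynomial time. Its polynomials have at most $N$ monomials each, and signatures can be compared by cross-multiplication. □

## 5. RELATED RESEARCH

The closest result on sufficiency is that of Tang et al. [2024]. Their *mutually sufficient information* is a compression that serves each player as an information state whenever the others use it. They prove that Nash and sequential equilibria based on it exist, in a model that also allows action-dependent signals. Claim 3.3 follows their dynamic programming and fixed point argument. For exogenous signals, we add a finite criterion, its necessity, the coarsest filters and an algorithm.

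Lanctot et al. [2012] and Kroer and Sandholm [2014; 2016] give guarantees, including bounds for lossy abstraction, in general extensive form games. The conditions for imperfect recall match leaves by bijections that preserve the opponents' sequences of information sets and actions. Kroer and Sandholm [2016] remark that this can be relaxed for moves common to all nodes of an information set. The weightings in Definition 3.1 determine exactly how much of the opponents' past matters in our setting. Waugh [2013] indexes poker hands up to suit symmetry. Fu et al. [2025] study the resolution of outcome-based abstractions and the cost of discarding history.

For a single round, our characterization is essentially known from the comparison of information structures [Gossner 2000; Pęski 2008; Gensbittel et al. 2022], and the coarsest filter is the partition by belief hierarchies [Mertens and Zamir 1985]. Maskin and Tirole [2001] define Markov strategies through a coarsest consistent partition of the histories of a game with observable actions. Part 3 of Theorem 3.2 is a counterpart for private signals. The nesting of predictions in Definition 3.1 resembles the adapted distributions of Hoover and Keisler [1984]. Eliciting higher-order beliefs by successive scoring rules is a standard device; see Dekel et al. [2006].

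Processing only the smaller part of a split is due to Hopcroft [1971]. Grohe et al. [2014] use partition refinement to reduce linear programs. *FilterSplit* combines this technique with identity testing, which is needed because our condition is an identity of rational functions.

## 6. CONCLUSIONS AND DISCUSSION

For finite games with observable actions and exogenous signals, we characterized the filters that preserve Nash equilibria in every game on a deal. We showed that a coarsest one exists, with or without the requirement of recall, and we computed it with a nearly linear number of operations. The result depends only on the deal, so one computation serves every betting structure.

Our optimality statements concern all games on a deal, and a particular game may admit a coarser filter. The game in Claim 3.4 is general-sum, while the zero-sum game in Theorem 3.8 conceals moves. We have not determined whether more can be merged if one considers only two-player zero-sum games with observable actions.

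Games filtered by $F^\circ$ have perfect recall, so standard solvers apply to them. Games filtered by $F^*$ always have an equilibrium, but they may lack perfect recall. We do not know whether their smaller size can always be turned into faster equilibrium computation.
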